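\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Example}{Example}[section]
\def\R{\mathbb{R}}
\def\V{\mathcal{V}}
\def\J{\mathcal{J}}
\def\W{\mathcal{W}}
\def\eps{\varepsilon}
\def\pf{\noindent{\sc Proof. }}
\def\qed{\hfill$\Box$\medskip}

\title{The price of smoothness for Minimum Restraint Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motta and Rampazzo bound the cost of approaching a target by a semiconcave {\it Minimum Restraint Function}. We determine how much is lost when this function has to be $C^1$, for the system $\dot z=\alpha$, $|\alpha|\le1$, in $\R^n$, with target $\{0\}$ and a continuous Lagrangian $l=l(x)$. Suppose that $0\le l\le 1$, that $l$ vanishes outside the unit ball, and that the value function is at most $\delta\le1$. In the worst case, the best $C^1$ bound on the unit ball is of order $\delta\log(2/\delta)$ if $n=2$, and of order $1$, however small $\delta$ is, if $n\ge3$. The lower bounds also hold for continuous stabilizing syntheses and for feedbacks that stabilize in Filippov's sense. For $n\ge3$ we deduce an example with $0\le l\le 1/|x|$ which has a Minimum Restraint Function as flat at the target as one wishes, but none of class $C^1$. The exponent $1$ cannot be lowered.
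\end{abstract}

\section{Introduction}

Let $n\ge2$ and let $l:\R^n\setminus\{0\}\to[0,+\infty[$ be continuous. We study the value function
\begin{equation}\label{P}
\V(x)=\V_l(x)\doteq\inf\int_0^{T_z}l(z(t))\,dt ,
\end{equation}
where the infimum is taken over the trajectories $z:[0,T_z[\to\R^n\setminus\{0\}$, $T_z\le+\infty$, of
\begin{equation}\label{ode}
\dot z=\alpha,\qquad |\alpha|\le1,\qquad z(0)=x,\qquad \lim_{t\to T_z^-}z(t)=0 .
\end{equation}

For a much larger class of problems, Motta and Rampazzo \cite{MR} proved that a {\it Minimum Restraint Function} $U$ with multiplier $\bar p_0>0$ yields global asymptotic controllability and the bound $\V\le U/\bar p_0$. They explain the proof by supposing that $U$ is $C^1$ and that the control is selected continuously. They then carry it out for semiconcave $U$, and they propose the result as a step towards a feedback construction. One may ask whether the theorem can be improved so as to give a smooth function, or a continuous selection, at the price of a worse bound. Our main result is that in general it cannot, even for (\ref{ode}):

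\medskip
{\it Let $n\ge3$. There is $c>0$ such that, for every $\delta>0$, some smooth Lagrangian $0\le l\le 1$ supported in the unit ball has $\V\le\delta$, while every $C^1$ Minimum Restraint Function satisfies
$$\max_{|x|\le1}U(x)/\bar p_0\ge c .$$}

Moving straight to the origin costs at most $1$. So, in the worst case and up to a constant factor, smooth functions certify nothing better than the strategy which ignores $l$. In the plane, by contrast, the loss is exactly logarithmic.

The classical obstructions to smooth Control Lyapunov Functions and to continuous or Filippov stabilization \cite{Ar,Br,CLS} are absent here, since $|x|^2$ is a smooth Control Lyapunov Function for (\ref{ode}). For bracket generating driftless systems those obstructions are overcome by time-varying feedback \cite{Co}. The present one is not.

Lai and Motta obtained sampled feedback stabilization with a cost bound from a Minimum Restraint Function \cite{LM1}, and a converse theorem giving a continuous Minimum Restraint Function \cite{LM2}. Our examples rule out a $C^1$ converse theorem, even for systems with a smooth Control Lyapunov Function. Rosier and Sontag \cite{RS} found dissipation inequalities which, for a prescribed $L^2$ gain, have Lipschitz solutions but no $C^1$ ones. In Theorem \ref{T2} below all positive multipliers are excluded at once. For infinite horizon problems with semiconcave value function, and under a Lyapunov hypothesis, Kunisch and V\'asquez-Varas \cite{KV} construct smooth feedbacks that are nearly optimal in $L^p$, $p<\infty$. We are concerned with $p=\infty$.

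The closest earlier work is geometric. Frankel and Katz \cite{FK} constructed Riemannian discs of small diameter whose short boundary can be contracted only through long curves; see also \cite{L1,L2}. Liokumovich, Nabutovsky and Rotman \cite{LNR} proved that on discs and $2$-spheres the loss is at most logarithmic in the ratio of area to squared diameter, and that this is sharp. Our planar estimates adapt the former construction and use the latter theorem. What we add there is the passage from a continuous sweep-out to a smooth function. For $n\ge3$ the model is Gromov's $3$-sphere with small diameter and curvature bounded above \cite{G,BG}. The constraint $l\le1$ calls for spaces of this kind which are {\it uniformly Lipschitz images of one fixed ball}. Their construction is the main new ingredient.

The rest of this section contains the statements and definitions. Section \ref{Heur} explains the idea and gives some examples. In Section \ref{proof} we deduce the theorems from three propositions, which are proved in Section \ref{tech}. Section \ref{Concl} interprets the results for the eikonal equation.

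\subsection{Precise statement of the main results}

The Hamiltonian of (\ref{P})--(\ref{ode}) is $H(x,p_0,p)=p_0\,l(x)-|p|$. We consider only positive multipliers and, dividing $U$ by $\bar p_0$, we take $\bar p_0=1$. We write $B$ for the open unit ball, and $D^*U(x)$ for the set of limits of $\nabla U(x_k)$ along differentiability points $x_k\to x$.

\begin{Definition}
Let $U:\R^n\to\R$ be continuous and proper, with $U(0)=0$ and $U>0$ elsewhere. It is a {\em Minimum Restraint Function}, or (MRF), if it is locally semiconcave on $\R^n\setminus\{0\}$ and
\begin{equation}\label{C1}
|p|>l(x)\qquad\forall x\ne0,\quad\forall p\in D^*U(x).
\end{equation}
It is a {\em $C^k$ (MRF)}, $1\le k\le\infty$, if it is $C^k$ on $\R^n\setminus\{0\}$ and (\ref{C1}) holds.
\end{Definition}

For $0<\delta\le1$, let $\mathcal L_n(\delta)$ be the set of continuous $l:\R^n\to[0,1]$ which vanish outside $B$ and satisfy $\V_l\le\delta$. Set
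$$
P_2(\delta)\doteq\delta\log\frac2\delta,\qquad\qquad P_n(\delta)\doteq1\quad(n\ge3).
$$
A {\it regular strategy} is a continuous stabilizing synthesis or a feedback stabilizing in Filippov's sense, and $\J(x)$ is its cost from $x$ (see Definition \ref{reg}).

\begin{Theorem}\label{T1}
There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $0<\delta\le1$:
\begin{itemize}
\item[\bf(i)] every $l\in\mathcal L_n(\delta)$ has, for each $\eps>0$, a (MRF) with $\max_{\bar B}U\le\delta+\eps$;
\item[\bf(ii)] every $l\in\mathcal L_n(\delta)$ has a $C^\infty$ (MRF) with $\max_{\bar B}U\le C\,P_n(\delta)$;
\item[\bf(iii)] for some smooth $l\in\mathcal L_n(\delta)$, every $C^1$ (MRF) and every regular strategy satisfy
$$\max_{\bar B}U\ge c\,P_n(\delta),\qquad\sup_{\bar B\setminus\{0\}}\J\ge c\,P_n(\delta).$$
\end{itemize}
\end{Theorem}

The data in \cite{MR} may be unbounded near the target. In that case a $C^1$ (MRF) need not exist at all.

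\begin{Theorem}\label{T2}
There is an absolute constant $c>0$ with the following property. Let $n\ge3$ and let $\omega:]0,1]\to]0,+\infty[$ be increasing. Then there is $l\in C^\infty(\R^n\setminus\{0\})$, with $0\le l(x)\le1/|x|$, such that:
\begin{itemize}
\item[\bf(i)] there is a (MRF) with $U(x)\le\omega(|x|)$ for $0<|x|\le1$;
\item[\bf(ii)] there is no $C^1$ (MRF);
\item[\bf(iii)] every regular strategy has $\limsup_{x\to0}\J(x)\ge c$.
\end{itemize}
If the bound on $l$ is replaced by $l(x)\le|x|^{-\sigma}$, for a given $\sigma>1$, one can have $\limsup_{x\to0}\J(x)=+\infty$ in {\bf(iii)}. The same conclusions, with $+\infty$, hold for $n=2$ if no upper bound is imposed on $l$.
\end{Theorem}

\begin{Remark}{\rm
The exponent $1$ is sharp. If $l\le M|x|^{-\sigma}$ with $\sigma<1$, then $(M+1)|x|^{1-\sigma}/(1-\sigma)$ is a $C^\infty$ (MRF). This is the radial construction of \cite[Example 2.2]{MR}. In that one-dimensional example the critical exponent is critical because $\V$ may become infinite. For $n\ge3$ it remains critical for $C^1$ functions even if, say, $\V(x)\le e^{-1/|x|}$ near the target.}
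\end{Remark}

\subsection{Basic definitions}

As usual, $\beta\in\mathcal{KL}$ means that $\beta(r,t)$ is continuous, increasing in $r$, zero for $r=0$, and decreasing to zero as $t\to+\infty$.

\begin{Definition}\label{reg}
A {\em regular strategy} is one of the following objects, all of whose trajectories satisfy $|z(t)|\le\beta(|z(0)|,t)$ for $t\ge0$, with a common $\beta\in\mathcal{KL}$.
\begin{itemize}
\item[\bf(a)] A {\em continuous synthesis}: a continuous map $(x,t)\mapsto z_x(t)$, $x\ne0$, $t\ge0$, such that $z_x$ is $1$-Lipschitz, starts at $x$, and stays at $0$ if it gets there.
\item[\bf(b)] A {\em Filippov feedback}: a measurable map $k:\R^n\to\bar B$. Its trajectories are the Filippov solutions \cite{F} of $\dot z=k(z)$.
\end{itemize}
Its {\em cost} $\J(x)$ is the supremum of the integral in (\ref{P}) over its trajectories from $x$.
\end{Definition}

Case {\bf(a)} covers stabilizing feedbacks, whether static, time-varying or dynamic, whose solutions from a fixed initial time and controller state depend continuously on $x$.

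The {\it $l$-length} of a Lipschitz path $\gamma$ is $\int l(\gamma)|\dot\gamma|\,dt$. For a trajectory of (\ref{ode}) it is at most the cost, with equality at unit speed.

\begin{Definition}
An {\em evacuation} of a closed ball $Q$ is a continuous map $h:Q\times[0,T]\to\R^n$, with uniformly Lipschitz tracks $h(x,\cdot)$, such that $h(x,0)=x$ and $h(x,T)\notin{\rm int}\,Q$ for all $x\in Q$. Its cost is the supremum of the $l$-lengths of its tracks. We write $\W(l,Q)$ for the infimum of these costs.
\end{Definition}

\begin{Definition}
A function $l\in C_c^\infty(B)$ with $0\le l\le1$ is {\em $\delta$-permeable} if every point of $\bar B$ is joined to $\partial B$ by a path in $\bar B$ of $l$-length less than $\delta$.
\end{Definition}

By compactness, these exit paths can be chosen with bounded Euclidean length. If $l$ is replaced by $M\,l((x-q)/r)$ and $\bar B$ by $q+r\bar B$, then $\W$ and the $l$-lengths of the exit paths are multiplied by $Mr$.

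\section{Heuristics of the proof and some examples}\label{Heur}

\subsection{A geometrical insight}

A small value function says that each point can leave the support of $l$ cheaply. A $C^1$ (MRF) makes all points leave together, continuously. So we need a Lagrangian which is permeable but expensive to evacuate.

On a flat torus, make motion along an irrational direction almost free. The diameter becomes small, because the orbits are dense. But the shortcuts are invisible in the universal cover, to which continuous families of paths lift. A ball has no such cover. However, an upper curvature bound gives a substitute, to which all paths shorter than a fixed length can be lifted.

Shrinking $S^3$ along an irrational isometric flow keeps its curvature bounded. The orbits are dense only in tori, so the sphere collapses to a segment. On a suitable great circle the collapse identifies points related by a reflection. We glue two such spheres along this circle, with a twist of one radian. The two reflections then generate an irrational rotation, and the whole space collapses to a point. The upper curvature bound survives the gluing. Finally, we pull the metric back to a ball and realize the cheap directions by one thin channel, which can be embedded when $n\ge3$.

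\subsection{Some examples}

\begin{Example}{\rm
The difficulty lies in the requirement that $l$ depend only on the state. Let $\phi\ge0$ be a smooth, radially decreasing bump on a closed ball $Q\not\ni0$, and take the control-dependent Lagrangian $l(x,a)=\max\{0,\langle\nabla\phi(x),a\rangle\}$. Going downhill is free, so $\V\equiv0$. If $U\ge0$ is $C^1$ and $\max_QU<\max\phi$, then $U+\phi$ has an interior maximum in $Q$. There $\langle\nabla U,a\rangle+l(x,a)\ge0$ for all $a$, so $U$ is not a (MRF). Thus for irreversible costs a gap is elementary, and the planar bound in Theorem \ref{T1}{\bf(ii)} fails.}
\end{Example}

\begin{Example}{\rm
The obstruction also occurs in a minimum time problem with continuous dynamics. Let $n\ge3$, and let $l_k$ be given by Proposition \ref{high} below with $\delta=1/k$. Let $L_k$ bound the Euclidean lengths of its exit paths. Choose $r_0=1$ and $0<r_k\le r_{k-1}/4$ with $L_k\sqrt{r_k}\le1/k$, and set
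$$
l(x)\doteq\sum_{k\ge1}\frac1{3r_k}\,l_k\Big(\frac{x}{r_k}-2e_1\Big),\qquad
\nu(x)\doteq\frac1{l(x)+|x|^{-1/2}},\qquad\nu(0)\doteq0 .
$$
Consider $\dot z=\nu(z)\alpha$, $|\alpha|\le1$. On $\bar B$ one has $|x|/2\le\nu(x)\le\sqrt{|x|}$, so $\dot z=-z/2$ is admissible there.

One can leave $Q_k\doteq r_k(2e_1+\bar B)$ in time at most $2/k$. From a point $y$ interior to no $Q_k$, one reaches $0$ in time at most $(\pi+2)\sqrt{|y|}$, moving first along a sphere to $-|y|e_1$ and then radially. Hence the minimum time tends to zero as $x\to0$.

Suppose now that trajectories $z_x$ depend continuously on $x$ and that $z_x(T)=0$ for all $x$ near $0$. For large $k$ they evacuate $Q_k$, at cost at most $T$, because $l\nu\le1$. By Proposition \ref{high}, $T\ge c_0/3$, however small the neighbourhood is.}
\end{Example}

\section{Proof of the main results}\label{proof}

\subsection{Preliminary results}

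The following three propositions are proved in Section \ref{tech}. The constants $c_0,C_0>0$ are absolute, and $0<\delta\le1$.

\begin{Proposition}\label{high}
If $n\ge3$, there is a $\delta$-permeable $l$ with $\W(l,\bar B)\ge c_0$.
\end{Proposition}

\begin{Proposition}\label{low}
If $n=2$, there is a $\delta$-permeable $l$ with $\W(l,\bar B)\ge c_0\,\delta\log(2/\delta)$.
\end{Proposition}

\begin{Proposition}\label{up}
Every $l\in\mathcal L_2(\delta)$ has a $C^\infty$ (MRF) with $\max_{\bar B}U\le C_0\,\delta\log(2/\delta)$.
\end{Proposition}

We also need two elementary lemmas.

\begin{Lemma}\label{dist}
Let $\lambda>l$ be smooth on $\R^n\setminus\{0\}$, with $\inf_{|x|\ge1}\lambda>0$ and $\V_\lambda(x)\to0$ as $x\to0$. Then $\V_\lambda$ is a (MRF) for $l$.
\end{Lemma}

\pf The function $\V_\lambda$ is continuous, proper, and positive off $0$. Let $d$ be the distance of the Riemannian metric $\lambda^2|dx|^2$, and let $D$ be a small geodesic ball centred at $x_0\ne0$. Near $x_0$,
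$$\V_\lambda(x)=\min_{y\in\partial D}\{\V_\lambda(y)+d(x,y)\}.$$
The functions $d(\cdot,y)$ are uniformly $C^2$ near $x_0$, and their gradients have Euclidean norm $\lambda$. So $\V_\lambda$ is locally semiconcave (see \cite{CS}), and $|\nabla\V_\lambda|=\lambda$ wherever the gradient exists. Hence $|p|=\lambda(x)>l(x)$ for all $p\in D^*\V_\lambda(x)$.\qed

\begin{Lemma}\label{red}
Let $Q\not\ni0$ be a closed ball, and let $l_0$ be continuous and supported in $Q$, with $0\le l_0\le l$. Then every $C^1$ (MRF) for $l$ and every regular strategy satisfy
$$\max_QU\ge\W(l_0,Q),\qquad\sup_Q\J\ge\W(l_0,Q).$$
\end{Lemma}

\pf Given $U$, a partition of unity yields a smooth field $Y$ on $\R^n\setminus\{0\}$ with $|Y|\le1$ and $\langle\nabla U,Y\rangle<-l$. Let $\mu\doteq\min_QU>0$. Multiply $Y$ by a cut-off which vanishes near $0$ and equals $1$ on $\{U\ge\mu/2\}$. Along the resulting flow $\frac d{dt}U(z)\le-l(z)|\dot z|$. On the compact set $\{\mu/2\le U\le\max_QU\}$ the rate of decrease is bounded away from zero. So the flow evacuates $Q$, at cost at most $\max_QU$.

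Given a regular strategy, choose $T$ with $\beta(\max_Q|x|,T)<\min_Q|x|$. A continuous synthesis, restricted to $Q\times[0,T]$, is then an evacuation, and the claim follows.

For a Filippov feedback $k$, let $h_j$ be the flow of the mollification of $k$ at scale $1/j$. By Ascoli's theorem and the closure theorem for convex differential inclusions \cite{F}, every sequence $h_j(x_j,\cdot)$ with $x_j\in Q$ and $j\to\infty$ has a subsequence converging locally uniformly to a Filippov solution. It follows that, for large $j$, $h_j$ evacuates $Q$ in time $T$. Choose $x_j\in Q$ with $\int_0^Tl_0(h_j(x_j,t))\,dt\ge\W(l_0,Q)-1/j$. A limit $z$ has $\int_0^Tl_0(z)\,dt\ge\W(l_0,Q)$. Since $\beta(0,\cdot)=0$, it cannot leave the origin after reaching it. So its cost is at least $\W(l_0,Q)$.\qed

\subsection{Proof of Theorem \ref{T1}}

{\bf(i)} Take smooth $\lambda_j$ with $l+1/j\le\lambda_j\le l+3/j$. Since $l$ is bounded, $\V_l(x)$ is an infimum over paths of finite Euclidean length. Hence $\limsup_j\V_{\lambda_j}(x)\le\delta$ for each $x$. The $\V_{\lambda_j}$ are equi-Lipschitz, so $\max_{\bar B}\V_{\lambda_j}\le\delta+\eps$ for large $j$. Now apply Lemma \ref{dist}.

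{\bf(ii)} For $n\ge3$ take $U=2|x|$. For $n=2$ use Proposition \ref{up}.

{\bf(iii)} Transplant the function of Proposition \ref{high} or \ref{low} to $Q=\frac12e_1+\frac14\bar B$. Motion outside ${\rm int}\,Q$ is free, so $\V\le\delta/4$, while $\W(l,Q)\ge c_0P_n(\delta)/4$. Now apply Lemma \ref{red}.\qed

\subsection{Proof of Theorem \ref{T2}}

For $k\ge1$ set $r_k\doteq4^{-k}$, $\eps_k\doteq\frac13\min\{\omega(r_k),r_k\}$, and
$$
Q_k\doteq r_k(2e_1+\bar B),\qquad A_k\doteq\{r_k\le|x|\le4r_k\}.
$$
On $Q_k$ one has $r_k\le|x|\le3r_k$, so these balls are disjoint. Let $l_k$ be the $\delta_k$-permeable function of Proposition \ref{high} or \ref{low}, and put
$$l(x)\doteq\sum_{k\ge1}M_k\,l_k(x/r_k-2e_1).$$
The parameters are chosen as follows.
\begin{itemize}
\item If $n\ge3$, take $M_k=(3r_k)^{-\sigma}$, with $\sigma=1$ or the given $\sigma>1$, and then $\delta_k$ with $M_kr_k\delta_k\le\eps_k$. Thus $l\le|x|^{-\sigma}$.
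\item If $n=2$, take $\delta_k$ with $\eps_k\log(2/\delta_k)\ge k$, and then $M_k=\eps_k/(r_k\delta_k)$.
\end{itemize}
By Lemma \ref{red}, for every $C^1$ (MRF) and every regular strategy, $\max_{Q_k}U$ and $\sup_{Q_k}\J$ are at least $c_0M_kr_kP_n(\delta_k)$. This number equals $c_0/3$ if $n\ge3$ and $\sigma=1$, and it tends to $+\infty$ in the other cases. This proves {\bf(iii)} and its variants. It also proves {\bf(ii)}, because a (MRF) tends to zero at the origin.

To prove {\bf(i)}, join $x\in A_k$ to the origin as follows. If $x\in Q_k$, first follow an exit path to $\partial Q_k$. Then move along a meridian of a sphere centred at $0$, away from the positive $e_1$-axis, until the negative $e_1$-axis is reached. Finally move radially to $0$. The $l$-length of this path is at most $\eps_k$. The part before the radial segment lies in $A_k$, and its Euclidean length is bounded by some $L_k\ge1$ independent of $x$.

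Choose a smooth $\phi>0$ on $\R^n\setminus\{0\}$ with $\phi\le\eps_k/L_k$ on each $A_k$ and $\phi=1$ for $|x|\ge2$. Since $(\eps_k)$ decreases, $\V_{l+\phi}\le3\eps_k$ on $A_k$. By Lemma \ref{dist}, $U\doteq\V_{l+\phi}$ is the required (MRF).\qed

\section{Proofs of the technical results}\label{tech}

\subsection{Proof of Proposition \ref{high}}

We use the following facts on CAT$(\kappa)$ spaces, where $\kappa>0$ and $R\doteq\pi/(2\sqrt\kappa)$.
\begin{itemize}
\item[\bf(F1)] In a Riemannian manifold with sectional curvature at most $\kappa$, sufficiently small closed balls are convex and CAT$(\kappa)$ \cite[II.1A.6]{BH}.
\item[\bf(F2)] Gluing two CAT$(\kappa)$ spaces by an isometry between complete convex subsets gives a CAT$(\kappa)$ space (Reshetnyak's theorem, \cite[II.11.1]{BH}).
\item[\bf(F3)] In a CAT$(\kappa)$ space, open balls of radius $R$ are contractible \cite[II.1.4]{BH}.
\item[\bf(F4)] Let $K$ be a complete, locally CAT$(\kappa)$ length space, and let $o\in K$. There are a complete CAT$(\kappa)$ length space $\hat K$, a point $\hat o\in\hat K$ and a locally distance-preserving map $\Phi:\hat K\to K$ with $\Phi(\hat o)=o$, such that every path from $o$ of length less than $R$ has a unique lift from $\hat o$ (the lifting globalization theorem of \cite{AKP}).
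\end{itemize}

{\it Step 1: the spaces $(K,d_\eps)$.}
Let $S$ be the unit sphere of $\mathbb C^2$, with points $(u,v)=(u_1+iu_2,v_1+iv_2)$. Let $\varphi_t$ rotate the $(u_1,v_1)$-plane by the angle $t$ and the $(u_2,v_2)$-plane by the angle $\sqrt2\,t$. The generator $X$ of this flow vanishes nowhere on $S$. For $0<\eps\le1$ define a Riemannian metric on $S$ by
$$g_\eps(\xi)\doteq|\xi^\perp|^2+\eps^2|\xi^\parallel|^2,$$
where $\xi^\parallel$ and $\xi^\perp$ are the components of $\xi$ parallel and orthogonal to $X$.

The sectional curvatures of $g_\eps$ are bounded by some $\kappa>0$ independent of $\eps$. This is a standard collapse \cite{CG}, and the check is short. In a flow box $(y,t)$ with $X=\partial_t$, the round metric is $\bar g+a^2(dt+b)^2$, where the metric $\bar g$, the function $a>0$ and the $1$-form $b$ involve only $y$. With $\tau=\eps t$ we get
$$g_\eps=\bar g+a^2(d\tau+\eps b)^2 .$$
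The coefficients are independent of $\tau$, and they are smooth and positive definite in $(y,\eps)$ up to $\eps=0$. Finitely many relatively compact flow boxes cover $S$, so the bound follows.

The circle $\Gamma\doteq\{v=0\}$ is orthogonal to $X$, so its arc length does not depend on $\eps$. It is the fixed set of $(u,v)\mapsto(u,-v)$. This map sends $X$ to $-X$, and hence is an isometry of $g_\eps$. So $\Gamma$ is a closed geodesic for every $\eps$.

Let $K$ be the union of two copies $S_1,S_2$ of $S$, with the identification
$$(u,0)\in S_1\quad\sim\quad(e^{i}u,0)\in S_2 .$$
Let $d_\eps$ be the length metric induced on $K$ by $g_\eps$. Near a point of $\Gamma$, the space $K$ consists of two small convex balls glued along a geodesic segment. By {\bf(F1)} and {\bf(F2)}, the compact space $(K,d_\eps)$ is locally CAT$(\kappa)$. The map $(u,v)\mapsto(e^{-i}u,v)$ from $S_2$ to $S_1$ defines a retraction of $K$ onto $S_1$. Hence $K$ is not contractible.

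\begin{Lemma}\label{long}
Let $F:\bar B\to K$ be a continuous surjection with connected fibres. Then every homotopy between $F$ and a constant map has a track of $d_\eps$-length at least $R$.
\end{Lemma}

\pf Let $o$ be the constant value and apply {\bf(F4)}. Let $D\subset\hat K$ be the open ball of radius $R$ about $\hat o$. Take $\hat y\in D$ and $0<s<R-d(\hat o,\hat y)$. Project a geodesic from $\hat o$ to $\hat y$, prolong it by any geodesic of length less than $s$, and lift the result. This shows that $\Phi$ maps the open $s$-ball about $\hat y$ onto the open $s$-ball about $\Phi(\hat y)$. So $\Phi|_D$ is a local homeomorphism.

Suppose that all tracks are shorter than $R$, and run them starting from $o$. Each lifts to a path in $D$. The lifts depend continuously on $x\in\bar B$: cover one lifted track by finitely many open sets on which $\Phi$ is invertible, use the local inverses to lift the nearby tracks, and invoke uniqueness. The endpoints therefore give a continuous map $\hat F:\bar B\to D$ with $\Phi\circ\hat F=F$.

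The fibres of $\Phi$ are discrete, so $\hat F$ is constant on each fibre of $F$. By compactness $F$ is a quotient map. Hence $\hat F=\Psi\circ F$ for a continuous $\Psi:K\to D$, and $\Phi\circ\Psi$ is the identity of $K$. By {\bf(F3)}, $K$ would be contractible, which is false.\qed

{\it Step 2: one map $F:\R^n\to K$ for all $\eps$.}
Let $\vartheta:[0,1]\to[0,\pi/2]$ be smooth, with $\vartheta(r)=\arcsin r$ near $0$, $\vartheta'>0$ on $[0,\frac12[$, and $\vartheta=\pi/2$ on $[\frac12,1]$. For $z=(z_1,z_2)\in S^3\subset\mathbb C^2$ write $\zeta\doteq z_1\bar z_2/|z_1z_2|$, and set
$$
G(z)\doteq\begin{cases}
\big(\zeta\sin\vartheta(|z_1|),\ \frac{z_2}{|z_2|}\cos\vartheta(|z_1|)\big)\in S_1&\text{if }|z_2|>\frac12,\\[4pt]
\big(e^i\zeta\sin\vartheta(|z_2|),\ \frac{z_1}{|z_1|}\cos\vartheta(|z_2|)\big)\in S_2&\text{if }|z_1|>\frac12.
\end{cases}
$$
The two formulas extend smoothly to $z_1=0$ and $z_2=0$, respectively. On the overlap they give the same point of $\Gamma$. The solid torus $\{|z_j|<\frac12\}$ is mapped diffeomorphically onto $S_j\setminus\Gamma$. The fibre over a point of $\Gamma$ is an annulus $\{|z_1|,|z_2|\ge\frac12,\ \zeta={\rm const}\}$.

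Let $\psi$ be smooth, with $\psi(r)=r$ near $0$, $\psi'>0$ on $[0,1[$, and $\psi=\pi$ on $[1,+\infty[$. The map
$$E_k:\R^k\to S^k,\qquad E_k(x)\doteq\Big(-\cos\psi(|x|),\ \frac x{|x|}\sin\psi(|x|)\Big)$$
sends the open unit ball diffeomorphically onto the complement of $(1,0,\dots,0)$, and all other points to $(1,0,\dots,0)$. Let $\Pi:S^n\to\R^3$ keep the first three coordinates. Define
$$
F(x)\doteq G\circ E_3(2x)\quad(n=3),\qquad F(x)\doteq G\circ E_3\circ\Pi\circ E_n(2x)\quad(n\ge4),
$$
and let $o\doteq G(1,0)\notin\Gamma$. For $n\ge4$, the map $\Pi$ is a trivial $S^{n-3}$-bundle over the open unit ball. The following properties can now be read off.
\begin{itemize}
\item[\bf(a)] $F(\bar B)=K$, and $F=o$ on $\{|x|\ge\frac12\}$. Moreover, $F$ has a smooth section over $K\setminus(\Gamma\cup\{o\})$.
\item[\bf(b)] Each fibre of $F|_{\bar B}$ is connected by piecewise smooth paths. Indeed, over a point other than $o$ the fibre is a point or an annulus, multiplied by $S^{n-3}$ if $n\ge4$. Over $o$ it is the shell $\{\frac12\le|x|\le1\}$, together with the disc $\bar B\cap\{x_3=\dots=x_n=0\}$ if $n\ge4$.
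\item[\bf(c)] Locally $F$ is a smooth map into $S_1$ or $S_2$, and the two pull-backs of $g_\eps$ agree on the overlap. So $q_\eps\doteq F^*g_\eps$ is a smooth nonnegative quadratic form on $\R^n$. It increases with $\eps$, and
$$q_\eps(\xi)\le q_1(\xi)\le\Lambda^2|\xi|^2 .$$
Here $\Lambda$ is absolute, since the Lipschitz constants of $E_n$ and $\Pi$ are bounded independently of $n$.
\end{itemize}
Write $\ell_\eps(\gamma)\doteq\int\sqrt{q_\eps(\dot\gamma)}\,dt$. This bounds the $d_\eps$-length of $F\circ\gamma$.

\medskip
{\it Step 3: total collapse.}
For $x,y\in\bar B$, let $\rho(x,y)$ be the infimum of $\ell_\eps(\gamma)$ over all $\eps\in]0,1]$ and all piecewise smooth paths $\gamma$ in $\bar B$ from $x$ to $y$. We claim that
\begin{equation}\label{zero}
\rho\equiv0 .
\end{equation}
By {\bf(c)}, $\rho$ is a continuous pseudo-distance. By {\bf(b)} it vanishes on each fibre of $F$. So it descends to a continuous pseudo-distance on $K$. Write $y\approx y'$ when this pseudo-distance is zero. This is a closed equivalence relation on $K$.

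Let $y\in S_j$ be a point whose orbit avoids $\Gamma\cup\{o\}$. By {\bf(a)}, the orbit segment from $y$ to $\varphi_t(y)$ lifts to a smooth path with $\ell_\eps\le\sqrt2\,\eps|t|$. Hence $y\approx\varphi_t(y)$. Such points $y$ have full measure in $S_j$, so the same relation holds for all $y$ and $t$. Thus every point is equivalent to all points in the closure of its orbit.

By Kronecker's theorem the orbit closures are the sets $\{u_1^2+v_1^2={\rm const}\}$. Each of them meets $\Gamma$, and the one containing $(u,0)$ also contains $(\bar u,0)$. Parametrize $\Gamma$ by the coordinate $u$ of $S_1$. The flow in $S_1$ gives $u\approx\bar u$, and the flow in $S_2$ gives $u\approx e^{-2i}\bar u$. Therefore $u\approx e^{2i}u$. Since $\pi$ is irrational, this rotation has dense orbits. So all points of $\Gamma$ are equivalent, and hence so are all points of $K$. This proves (\ref{zero}).

\medskip
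{\it Step 4: the Lagrangian.}
Fix a finite $\delta/8$-net of $\bar B$. By (\ref{zero}) and monotonicity in $\eps$, there are an $\eps>0$ and a closed piecewise smooth curve through the net with $\ell_\eps<\Lambda\delta$. We fix this $\eps$.

Approximate the curve in $W^{1,1}$ by a smooth closed curve. Since $n\ge3$, approximate the latter in $C^1$ by an embedded one. The functional $\ell_\eps$ is continuous under both approximations. We obtain a smoothly embedded circle $\eta\subset\R^n$ with $\ell_\eps(\eta)<\Lambda\delta$, passing within $\delta/4$ of every point of $\bar B$.

Choose $0<w<\min\{1/8,R/(4\Lambda)\}$ so small that the nearest point projection $\pi_\eta$ onto $\eta$ is smooth, with $\|D\pi_\eta\|\le2$, on the $3w$-neighbourhood of $\eta$. Let $\chi$ be smooth, with $\chi=0$ on $[0,1]$, $\chi=1$ on $[2,+\infty[$, and $0\le\chi'\le2$. On that neighbourhood set
$$
r(x)\doteq\pi_\eta(x)+\chi\Big(\frac{|x-\pi_\eta(x)|}{w}\Big)\big(x-\pi_\eta(x)\big),
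$$
and set $r(x)\doteq x$ elsewhere. Then $r$ is smooth, $|r(x)-x|\le2w$, and $\|Dr\|\le6$. At a point of $\eta$, the differential $Dr$ is the orthogonal projection onto the tangent line. Consequently the continuous function
$$m(x)\doteq\max_{|\xi|=1}\sqrt{(r^*q_\eps)_x(\xi)}$$
satisfies
$$0\le m\le6\Lambda,\qquad m=0\ \text{ for }|x|\ge\tfrac34,\qquad\int_\eta m\,ds=\ell_\eps(\eta)<\Lambda\delta .$$
Approximating $m/(7\Lambda)$ uniformly from above, choose $l\in C_c^\infty(B)$ with
$$\frac m{7\Lambda}\le l\le1,\qquad\int_\eta l\,ds<\frac\delta4 .$$

From any point of $\bar B$, go straight to $\eta$, follow $\eta$ to a point within $\delta/4$ of $\partial B$, and go straight to $\partial B$. Stop at the first contact with $\partial B$. The $l$-length is at most $3\delta/4$, so $l$ is $\delta$-permeable.

Finally, let $h$ be an evacuation of $\bar B$ with cost $W$. Deform $F(x)$ first along the image under $F$ of the segment from $x$ to $r(x)$, and then along $t\mapsto F(r(h(x,t)))$. Since $|r(h(x,T))|\ge3/4$, this is a homotopy from $F|_{\bar B}$ to the constant $o$. Its tracks have $d_\eps$-length at most
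$$2w\Lambda+\int_0^Tm(h)\,|\partial_th|\,dt\le\frac R2+7\Lambda W .$$
Lemma \ref{long} gives $W\ge R/(14\Lambda)$. This constant depends neither on $\delta$ nor on $n$.\qed

\subsection{Proof of Proposition \ref{low}}

We use the binary tree of \cite{FK}, with a digit count in the spirit of \cite{L1,L2}.

Let $k\ge1$ be the least integer for which $s\doteq2^{-k-5}$ satisfies $5s\le\delta$. Let $\mathcal T$ be the binary tree of depth $k$, with straight edges and root $(0,\frac12)$, in which the children of $(a,b)$ are $(a\pm b/2,b/2)$. It is embedded in $\frac12\bar B$. It is a union of edges of the square grid through the root generated by $(\pm1,1)2^{-k-1}$, whose mesh exceeds $16s$. Take a smooth $l$ with values in $[0,1]$, equal to $1$ within distance $2s$ of $\mathcal T$ and to $0$ at distance $3s$ or more.

From any point, a segment shorter than $5s$ leads to a point at distance at least $3s$ from the sides of its cell. From there one reaches the centre of the cell at no cost. Since $\mathcal T$ has no cycle, one then leaves $B$ at no cost along edges of the dual grid. So $l$ is $\delta$-permeable.

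Let $h$ be an evacuation of $\bar B\subset\mathbb C$ with cost $W$. The map $h(\cdot,T)$ has a continuous logarithm with nonnegative real part. Shrinking this logarithm linearly to zero costs nothing, so we may assume $h(\cdot,T)\equiv1$. For $\theta\in[0,2\pi]$, let $\gamma_\theta$ be the loop formed by the reversed track of $1$, the arc of $\partial B$ from $1$ to $e^{i\theta}$, and the track of $e^{i\theta}$. Its $l$-length is at most $2W$.

Let $\varrho\le s^{-2}$ be a smooth probability density supported in $sB$. Let $I_\theta$ be the convolution of $\varrho$ with the winding number of $\gamma_\theta$. By Green's formula, $I_\theta(y)$ is the integral over $\gamma_\theta$ of a smooth $1$-form independent of $\theta$, and
\begin{equation}\label{grad}
|\nabla I_\theta(y)|\le\int\varrho(y-\gamma_\theta(t))\,|\dot\gamma_\theta(t)|\,dt .
\end{equation}
As the loops are uniformly Lipschitz, $I_\theta(y)$ is continuous in $\theta$. On $\mathcal T$ we have $I_0=0$ and $I_{2\pi}=1$. We may therefore fix $\theta$ such that the mean of $I\doteq I_\theta$ over the $2^k$ leaves is $1/3$.

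A disc of radius $s$ meets $\mathcal T$ in length at most $4s$. Integrating (\ref{grad}) over $\mathcal T$ gives
$$\sum_e|I(e^+)-I(e^-)|\le8W/s,$$
where $e$ runs over the edges of the binary tree, with parent $e^-$ and child $e^+$.

If $I$ is not an integer at a vertex, then $\gamma_\theta$ comes within $s$ of that vertex. So it has $l$-length at least $s$ in the disc of radius $2s$ about the vertex. These discs are disjoint, so there are at most $2W/s$ such vertices. Round $I$ to a nearest integer $\tilde I$ at each vertex, and let $\xi$ be the mean of $\tilde I$ over the leaves. Since vertices have degree at most three,
$$
N\doteq\sum_e|\tilde I(e^+)-\tilde I(e^-)|\le\frac{11W}s,\qquad\Big|\xi-\frac13\Big|\le2^{-k}\frac Ws .
$$
Moreover,
$$\xi=\tilde I({\rm root})+\sum_e\big(\tilde I(e^+)-\tilde I(e^-)\big)\,2^{-{\rm depth}(e^+)} .$$

Let $\|\cdot\|$ be the distance to the nearest integer. It is subadditive, $\|2^j/3\|=1/3$ for $j\ge0$, and $\sum_{j\ge0}\|2^{j-d}\|\le1$ for every integer $d\ge1$. Hence
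$$\frac k3-\frac Ws\le\sum_{j=0}^{k-1}\|2^j\xi\|\le N\le\frac{11W}s .$$
Thus $W\ge ks/36$. By the choice of $k$, this is at least an absolute multiple of $\delta\log(2/\delta)$.\qed

\subsection{Proof of Proposition \ref{up}}

By \cite[Main Theorem B]{LNR}, a Riemannian $2$-sphere $M$ of diameter $d$ and area $A$ has, for each $p\in M$, a sweep-out by simple loops based at $p$ which meet only at $p$ and have length at most
\begin{equation}\label{LNR}
L\doteq159\,d+40\,d\max\{0,\log(\sqrt A/d)\}.
\end{equation}
We parametrize it by a continuous map $\Theta:[0,1]^2\to M$, the loops being $\Theta(\cdot,t)$. This map sends the boundary of the square to $p$. It sends the open square bijectively onto $M\setminus\{p\}$, hence homeomorphically, by invariance of domain.

\medskip
{\it Step 1: a metric on the sphere.}
Let $M=\R^2\cup\{\infty\}$. Take $l_j\in C_c^\infty(2B)$ with $l_j\ge l$ and $l_j\to l$ uniformly, and put $\lambda_j\doteq l_j+j^{-1}(1+|x|^2)^{-1}$. The metrics $\lambda_j^2|dx|^2$ are smooth on $M$. Their distance functions from $0$ are equi-Lipschitz for the round metric, and have upper limit at most $\delta$ at each point of $\R^2$. Their areas tend to $\int l^2\le\pi$. So we can fix $\lambda=\lambda_j>l$ with $d\le4\delta$ and $A\le4$. The right side of (\ref{LNR}) increases with $d$ and $A$. Hence $L$ is at most an absolute multiple of $\delta\log(2/\delta)$.

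\medskip
{\it Step 2: thin lunes.}
We claim that for every $\eta>0$ there are finitely many (at least two) smooth simple arcs from $0$ to $\infty$ such that:
\begin{itemize}
\item they meet only at their ends, and are radial near their ends;
\item their $\lambda$-lengths are at most $19L$;
\item the lunes into which they cut $M$ have round area less than $\eta$.
\end{itemize}

Take discs $D_0$ and $D_\infty$ centred at $0$ and $\infty$, in the complex charts $x$ and $1/x$. Choose them so small that the discs of double radius are disjoint, have total round area less than $\eta/2$, and on each of them the conformal factor of the length element varies by a factor at most $2$.

Take $p=\infty$, and let $\Theta(s_0,t_0)=0$. For small $\rho>0$ and an integer $m\ge1/\rho$, set
$$
t_j=t_0+\frac{j\rho}m,\qquad s_j=1-\frac{j\rho}m,\qquad t_j'=1-\frac{j(1-t_0-\rho)}{m+1}\qquad(1\le j\le m).
$$
Consider the nested polygonal arcs
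$$(s_0,t_0)\to(s_0+\rho,t_j)\to(s_j,t_j)\to(s_j,t_j')\to(0,t_j'),$$
together with the $m$ analogous arcs below the line $t=t_0$. Their images under $\Theta$ are simple arcs from $0$ to $\infty$, disjoint except at the ends. Each consists of two pieces of loops, of total length at most $2L$, and of two connecting pieces. For small $\rho$ the connecting pieces lie in $D_0\cup D_\infty$.

For small $\rho$, the part of each lune outside $D_0\cup D_\infty$ lies in the image of two horizontal strips of height at most $4\rho$. Every loop is rectifiable, and so has zero area. Hence $t\mapsto{\rm area}\,\Theta([0,1]\times[0,t])$ is uniformly continuous. We fix $\rho$ so that these parts have round area less than $\eta/4$.

Next we smooth the arcs. Cut off small pieces at their ends, and inscribe fine polygons in the remaining disjoint compact arcs. Keep from each polygon a portion crossing the annulus between a very small and a very large circle about $0$. Erase its loops, prolong it radially at both ends, and round the corners. The original arcs are simple, so the pieces discarded have arbitrarily small diameter. Thus the new arcs are simple, disjoint except at the ends, and as uniformly close to the old ones as we wish. Outside $D_0\cup D_\infty$ their lengths are at most $3L$ and the new lunes have round area less than $\eta/2$. Inside these discs their lengths are finite.

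Finally, apply a radial diffeomorphism which is the identity outside the doubled discs, is a homothety of very small ratio on $D_0$ and $D_\infty$, and has derivative of norm at most $3$ in the two charts. The portions that lay outside $D_0\cup D_\infty$ now have length at most $6\cdot3L$. The other portions have length at most $L$ if the ratio is small enough. This proves the claim.

\medskip
{\it Step 3: filling a lune.}
Let $\Omega$ be one of the lunes. Let $f$ map the strip $\{0<{\rm Im}\,w<1\}$ conformally onto $\Omega$, with $f(-\infty)=0$ and $f(+\infty)=\infty$. By the Kellogg--Warschawski theorem \cite[Chapter 3]{P}, $f$ is smooth, with $f'\ne0$, on the closed strip. Near its two vertices $\Omega$ is a sector, with angles $\theta_\pm>0$. By Schwarz reflection, as ${\rm Re}\,w\to\pm\infty$,
\begin{equation}\label{ends}
f(w)=e^{\theta_\pm w}\,a_\pm(e^{\mp\pi w}),
\end{equation}
where $a_\pm$ is analytic and nonzero near $0$. Since $\lambda=O(|x|^{-2})$ at infinity, the function $\mu\doteq\lambda(f)|f'|$ decays exponentially at both ends of the strip. We show that, if $\eta$ is small in terms of $\lambda$ alone,
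\begin{equation}\label{fill}
\int_\R\mu(\tau+iy)\,d\tau\le38L\qquad(0\le y\le1).
\end{equation}

Let $\sigma=4(1+|x|^2)^{-2}$ be the round area density, $|\Omega|$ the round area of $\Omega$, and ${\rm ch}$ the chordal distance. Since the metric is smooth on $M$, we have $|\Delta\log\lambda|\le N\sigma$ for some constant $N$. Set
$$\psi(x)\doteq\frac N\pi\int_\Omega\log{\rm ch}(x,x')\,\sigma(x')\,dx' .$$
If $\eta\le2\pi$, then on $\Omega$ we have $\Delta\psi=2N\sigma\,(1-|\Omega|/4\pi)\ge N\sigma$. The logarithmic kernel is uniformly integrable, so $e^{2\sup|\psi|}\le2$ for small $\eta$.

The function $\tilde\mu\doteq e^{\psi\circ f}\mu$ has subharmonic logarithm, and so is subharmonic. For $T>0$, the function $w\mapsto\int_{-T}^T\tilde\mu(w+\tau)\,d\tau$ is subharmonic, is continuous on the closed strip, and tends to zero at its ends. On the boundary it is at most $19L\,e^{\sup|\psi|}$. The maximum principle, followed by $T\to+\infty$, gives (\ref{fill}).

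\medskip
{\it Step 4: the function.}
On each closed lune, with its vertices removed, define
$$u(f(w))\doteq\int_{-\infty}^0\mu(w+\tau)\,d\tau,\qquad Y(f(w))\doteq\frac{f'(w)}{|f'(w)|}.$$
On an arc shared by two lunes the two definitions agree: $u$ is the $\lambda$-length from $0$, and $Y$ is the unit tangent. So, on $\R^2\setminus\{0\}$, $u$ is locally Lipschitz, $Y$ is a continuous unit field, and $\langle\nabla u,Y\rangle=\lambda$ almost everywhere. Moreover $0<u\le38L$, and $u(x)\to0$ as $x\to0$.

By (\ref{ends}) there is $R_0\ge1$ such that $\langle Y(x),x\rangle>0$ for $|x|\ge R_0$. Thus $\tilde u\doteq u+\max\{0,|x|-R_0\}$ is proper, and $\langle\nabla\tilde u,Y\rangle\ge\lambda$ almost everywhere.

Let $(\phi_i)$ be a locally finite smooth partition of unity on $\R^2\setminus\{0\}$ with compact supports. Let $u_i$ be mollifications of $\tilde u$, and put $U\doteq\sum_i\phi_iu_i$ and $U(0)\doteq0$. Then
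$$\langle\nabla U,Y\rangle=\sum_i\phi_i\langle\nabla u_i,Y\rangle+\sum_i(u_i-\tilde u)\langle\nabla\phi_i,Y\rangle .$$
The functions $Y$, $\lambda$ and $l$ are continuous, $\lambda>l$, and $\nabla\tilde u$ is locally bounded. So sufficiently fine mollifications give $\langle\nabla U,Y\rangle>l$ and $|U-\tilde u|\le\tilde u/2$. Hence $U$ is a $C^\infty$ (MRF), and $U\le57L$ on $\bar B$.\qed

\section{A remark on classical supersolutions}\label{Concl}

In \cite[Section 5]{MR} the (MRF) inequality is identified with a strict viscosity supersolution condition. For (\ref{P})--(\ref{ode}) the equation is $|\nabla u|=l(x)$. By convexity, its subsolutions can be mollified with a locally arbitrarily small error in the inequality.

Theorem \ref{T1} measures the failure of the same principle for proper, positive definite supersolutions, when $0\le l\le1$ and $l$ vanishes outside $B$. Suppose that there is a semiconcave strict supersolution of size $\delta\le1$ on $\bar B$. In the plane it can be replaced by a classical one of size $O(\delta\log(2/\delta))$, and this order is optimal. For $n\ge3$ no bound tending to zero with $\delta$ is possible. By Theorem \ref{T2}, under the weaker assumption $l\le1/|x|$ and for $n\ge3$, there may be no classical one at all. So the nonsmooth setting of \cite{MR} cannot be dispensed with, even for a fully actuated system with a point target.

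\end{document}
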